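# FEATURE SELECTION BY MUTUAL INFORMATION UNDER STRONG MIXING: HOW MANY FEATURES CAN BE SEARCHED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhevin's $k$-nearest neighbor procedure for selecting a known, fixed number $m$ of relevant features is studied for $n$ stationary strongly mixing observations and a growing number $d$ of features. We assume that the joint densities of $m$ features and the response stay in an $L^1$-compact set, and that non-relevant sets lose a fixed amount of information. Both conditions are automatic for a fixed distribution. Let $\alpha(q)=O(q^{-\theta})$, $k\propto n^\gamma$ with $0<\gamma<1$, and $d=n^{c\log_2n}$. The procedure is uniformly consistent if $mc<\theta\gamma(1-\gamma/2)$ and can fail if $c>\theta\gamma(1-\gamma/2)$. If $c>\theta/2$, no procedure is uniformly consistent, even for logistic regression. Thus the threshold for $\log d$ is found exactly for $m=1$, and within a factor $m$ otherwise. With an arbitrarily slow mixing rate every polynomial $d$ is allowed, and no superpolynomial $d$ is allowed for all rates.

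**Keywords:** feature selection, mixed model, mutual information, strong mixing, high dimension, logistic regression.

## 1. Introduction

Kozhevin [10] proposed to identify relevant features by maximizing the nearest neighbor estimate of mutual information from [3], [4]. His Theorem 1 proves consistency for independent observations and a fixed number of features. It assumes a strictly positive density, a Lipschitz-type condition and a logarithmic moment. We remove these three assumptions, replace independence by strong mixing, and determine how fast the number of features may grow.

For independent data, nearest neighbor selection among many features is treated in [1] under regularity conditions. For dependent data, [16] bounds the bias of a nearest neighbor entropy estimate under $\psi$-type mixing, and [8] studies nearest neighbor radii under polynomial and geometric strong mixing. Screening of many features under geometric strong mixing is considered in [5].

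The usual route to high-dimensional results is a tail inequality followed by a union bound. When $\alpha(q)=O(q^{-\theta})$, the Fuk–Nagaev inequality [15, Chapter 6] bounds the probability of a fixed deviation of one bounded average by a quantity of order $n^{-\theta}$. This accommodates $o(n^\theta)$ candidate sets. We show that the correct scale is $n^{c\log_2n}$. To our knowledge, neither the upper nor the lower bounds on this scale have appeared before.

We work in the *mixed model*. The vector $X$ takes values in $\mathbb R^d$, the response $Y$ takes values in a finite set $M$, and $(X,Y)$ has a density with respect to the product of the Lebesgue measure $\mu$ and the counting measure. Let $Q_m$ be the family of $m$-element subsets of $\{1,\dots,d\}$, and let $X_L$ be the sub-vector of $X$ indexed by $L\in Q_m$. Logarithms without a base are natural.

**Definition 1.** *A set $S\in Q_m$ is relevant if $f_{Y|X}(\cdot|X)=f_{Y|X_S}(\cdot|X_S)$ almost surely. The family of such sets is denoted by $\mathbb S_m$.*

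For a positive density this is the definition of [10]. Put $H(Y|X_L)=-\mathsf E\log f_{Y|X_L}(Y|X_L)$ and $I(X_L;Y)=H(Y)-H(Y|X_L)$. Then

$$I(X;Y)-I(X_L;Y)=H(Y|X_L)-H(Y|X)=\mathsf E\,D_{KL}\big(f_{Y|X}(\cdot|X)\,\|\,f_{Y|X_L}(\cdot|X_L)\big).\tag{1}$$

This quantity is nonnegative and vanishes exactly when $L$ is relevant.

## 2. Identification of relevant factors

Let $Z^t=(X^t,Y^t)$, $t\in\mathbb Z$, be a strictly stationary sequence with $Z^0$ distributed as $(X,Y)$. We observe $Z^1,\dots,Z^n$. The strong mixing coefficients are

$$\alpha(q)=\sup\big\{|\mathsf P(E\cap F)-\mathsf P(E)\mathsf P(F)|:\ E\in\sigma(Z^t,t\le0),\ F\in\sigma(Z^t,t\ge q)\big\}.$$

Fix $L\in Q_m$ and $k\in\{1,\dots,n-1\}$. Let $B_i$ be the smallest closed Euclidean ball centered at $X^i_L$ that contains $X_L^j$ for at least $k+1$ indices $j\in\{1,\dots,n\}$, counting $j=i$. Let $r_i\in(0,1]$ be the proportion of the indices with $X^j_L\in B_i$ for which $Y^j=Y^i$. Define

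$$\widehat H_{n,k}(Y|X_L)=-\frac1n\sum_{i=1}^n\log r_i+\log\frac k{k+1},\qquad \widehat{\mathbb S}_{n,k}=\arg\min_{L\in Q_m}\widehat H_{n,k}(Y|X_L).\tag{2}$$

An estimate of $H(Y)$ does not involve $L$, so $\widehat{\mathbb S}_{n,k}$ is also the family of maximizers of the estimated mutual information.

When no distances are tied, (2) is exactly the procedure of [10]. This is almost surely the case for independent observations. Dependent observations may repeat, and (2) then counts all tied points, in the spirit of [7].

Throughout, $k=k(n)$ satisfies

$$k=o(n),\qquad \liminf_{n\to\infty}\frac{\log k}{\log n}>0.\tag{3}$$

This includes the choice $k\propto n^\gamma$, $0<\gamma<1$, of [10], where $\propto$ means equality up to bounded positive factors.

## 3. Main results

Call a function $\lambda:[1,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing and unbounded and $\sup_q\lambda(q^2)/\lambda(q)<\infty$. An example is $\lambda(q)=\theta\log 2q$. An admissible function grows at most like a power of $\log q$, and it may grow arbitrarily slowly. Write $\lambda_n=\lambda(n)$ and, for $1\le k\le n$,

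$$\Lambda(n,k)=\int_{\log_2(n/k)}^{\log_2n}\lambda(2^s)\,ds .$$

Since $\lambda(\sqrt n)\propto\lambda_n$, condition (3) gives, for large $n$,

$$\Lambda(n,k)\propto\Lambda(n,n)\propto\lambda_n\log n.\tag{4}$$

Fix $m$, $M$, an admissible $\lambda$, numbers $A,\delta>0$, and a compact set $\mathcal K\subset L^1(\mathbb R^m\times M)$ of probability densities. For $d\ge m$, let $\mathcal P_d$ be the class of stationary sequences in the mixed model with $d$ features such that

- $\alpha(q)\le Ae^{-\lambda(q)}$ for all $q\in\mathbb N$;
- $f_{X_L,Y}\in\mathcal K$ for all $L\in Q_m$;
- $\mathbb S_m\ne\varnothing$, and $I(X_L;Y)\le I(X;Y)-\delta$ for all $L\in Q_m\setminus\mathbb S_m$.

**Theorem 1.** *Let (3) hold and let $d=d_n$ satisfy*

$$\limsup_{n\to\infty}\frac{m\log d_n}{\Lambda(n,k)}<1 .$$

*Then $\max_{L\in Q_m}|\widehat H_{n,k}(Y|X_L)-H(Y|X_L)|\to0$ in probability, uniformly over $\mathcal P_{d_n}$, and*

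$$\inf_{\mathcal P_{d_n}}\mathsf P(\widehat{\mathbb S}_{n,k}\subset\mathbb S_m)\to1 .$$

The proof uses three lemmas, of which the second is the main step. Doubling the block length is a classical device for $\rho$-mixing sequences [9], and Cantor-like sets of times are used in [13]. Here the doubling is applied to one normalized vector indexed by all candidate sets, which avoids the union bound.

We need a covariance inequality of the type proved in [6]. Let $U,V$ be finitely valued random vectors of Euclidean norm at most one, determined by the observations at times $\le t$ and $\ge t+q$, respectively. Then

$$\mathsf E\langle U,V\rangle\le\langle\mathsf EU,\mathsf EV\rangle+8\alpha(q).\tag{5}$$

Indeed, the bilinear form with matrix $\mathsf P(U=u,V=v)-\mathsf P(U=u)\mathsf P(V=v)$ is bounded by $4\alpha(q)$ on vectors of signs. By Grothendieck's inequality [14], replacing the signs by vectors from the unit ball of a real Hilbert space increases this bound by a factor less than 2.

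For a finite measurable partition $\Gamma$ of the state space and a finite set $K\subset\mathbb Z$, put

$$\Delta_\Gamma(K)=\frac12\sum_{C\in\Gamma}\Big|\frac1{|K|}\sum_{t\in K}\mathbb I\{Z^t\in C\}-\mathsf P(Z^0\in C)\Big|\in[0,1].$$

If $K$ is split into parts of equal size, then by convexity $\Delta_\Gamma(K)$ is at most the average of $\Delta_\Gamma$ over the parts. Define

$$K_0=\{0\},\qquad K_{s+1}=K_s\cup\big(K_s+(s+1)2^s\big).$$

Then $|K_s|=2^s$ and $\max K_s=(s-1)2^s+1$. Hence the second half of $K_{s+1}$ begins at least $2^s$ steps after the first half ends.

**Lemma 1.** *If $s>s_0\ge0$ are integers and $|\Gamma|\le2^{s_0}$, then*

$$\big(\mathsf E\Delta_\Gamma(K_s)\big)^2\le\frac{6+16\sum_{i<s}\alpha(2^i)}{s-s_0}.$$

*Proof.* Discard cells of probability zero. Let $p=(p_C)$ be the vector of cell probabilities and $a_i=(a_{i,C})$ the vector of cell frequencies on $K_i$. Square roots of vectors are taken coordinatewise. Put

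$$V_i=\sum_C\big(p_C-(\mathsf E\sqrt{a_{i,C}})^2\big).$$

The summands are nonnegative, and they are nonincreasing in $i$ by concavity of the square root.

Let $H_2$ denote entropy in bits. The standard bound $H_2(x,1-x)\le2\sqrt{x(1-x)}$ (see [12]) gives, for probability vectors $a,b$,

$$H_2\Big(\frac{a+b}2\Big)-\frac{H_2(a)+H_2(b)}2=\sum_C\frac{a_C+b_C}2\Big(1-H_2\Big(\frac{a_C}{a_C+b_C},\frac{b_C}{a_C+b_C}\Big)\Big)\ge1-\langle\sqrt a,\sqrt b\rangle .$$

Apply this to the two halves of $K_{i+1}$. By stationarity and (5),

$$\mathsf EH_2(a_{i+1})-\mathsf EH_2(a_i)\ge V_i-8\alpha(2^i).$$

Since $H_2(a_0)=0$ and $\mathsf EH_2(a_s)\le H_2(p)$, we get $\sum_{i<s}V_i\le H_2(p)+8\sum_{i<s}\alpha(2^i)$.

On the other hand, $(\mathsf E\sqrt{a_{i,C}})^2\le p_C\,\mathsf P(a_{i,C}>0)\le2^ip_C^2$. Therefore

$$\sum_{i<s_0}V_i\ge\sum_Cp_C\sum_{i<s_0}(1-2^ip_C)_+\ge\sum_Cp_C\min\{s_0,\log_2(1/p_C)\}-2\ge H_2(p)-3 .$$

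The last step uses $p_C(\log_2(2^{-s_0}/p_C))_+\le2^{-s_0}$. Subtracting, we obtain $(s-s_0)V_s\le3+8\sum_{i<s}\alpha(2^i)$. Finally,

$$\mathsf E\Delta_\Gamma(K_s)^2\le\mathsf E\|\sqrt{a_s}-\sqrt p\|^2=2\sum_C\sqrt{p_C}\,\big(\sqrt{p_C}-\mathsf E\sqrt{a_{s,C}}\big)\le2V_s .\qquad\square$$

**Lemma 2.** *Let (3) hold and fix $C_1\ge1$. For each $n$, consider a stationary sequence with $\alpha(q)\le Ae^{-\lambda(q)}$ and partitions $\Gamma_1,\dots,\Gamma_D$, $D=D_n$, each having at most $C_1n/k$ cells. If $\limsup_n\log D_n/\Lambda(n,k)<1$, then*

$$\mathsf E\max_{l\le D}\Delta_{\Gamma_l}(\{1,\dots,n\})\to0 .$$

*Proof.* Write $\Delta_l=\Delta_{\Gamma_l}$ and fix $\eta\in(0,1)$. Put

$$\sigma_n=1+A\sum_{0\le i\le\log_2n}e^{-\lambda(2^i)}=o(\log n),\qquad j=\lceil2\log_2\lambda_n\rceil=O(\log\log n),$$

$$s_0=\lceil\log_2(C_1n/k)\rceil,\qquad s_1=s_0+j+\big\lceil\sqrt{\sigma_n\log n}\,\big\rceil,\qquad s_2=\lfloor\log_2n-2\log_2\log_2n\rfloor .$$

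Then $s_1=\log_2(n/k)+o(\log n)$ and $s_2=\log_2n-o(\log n)$. For large $n$ we have $s_1<s_2$, and (4) gives

$$\sum_{s=s_1}^{s_2-1}\lambda(2^{s-j})\ge(1-o(1))\Lambda(n,k).\tag{6}$$

All remainder terms below are uniform in $s$ and $l$.

*Step 1: one partition.* Let $s_1\le s\le s_2$. The set $K_s$ consists of $2^j$ consecutive translates of $K_{s-j}$, separated by at least $2^{s-j}$ steps. Let $\zeta_i$ be the indicator that $\Delta_l>\eta$ on the $i$-th translate. By Lemma 1, $\mathsf E\zeta_i\le\eta$ for large $n$. Also $\Delta_l(K_s)\le\eta+2^{-j}\sum_i\zeta_i$.

We have $\mathsf E|\mathsf E(\zeta_i|\zeta_1,\dots,\zeta_{i-1})-\mathsf E\zeta_i|\le2\alpha(2^{s-j})$. So the law of $(\zeta_i)$ is within $2^{j+1}\alpha(2^{s-j})$ of the product of its marginals in total variation. Hoeffding's inequality yields

$$\mathsf P(\Delta_l(K_s)>3\eta)\le p_s:=e^{-2\eta^22^j}+2^{j+1}\alpha(2^{s-j})\le\exp\{-\lambda(2^{s-j})+o(\lambda_n)\}.\tag{7}$$

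*Step 2: all partitions together.* Put $u=(\log n)^{-1/2}$, $r=\lambda_n/\log(1+u)$ and $B=(1-u^2)^{-r/2}$. Then $r=o(\lambda_n\log n)$ and $\log B=o(\lambda_n)$. For $x,y\ge0$,

$$\Big(\frac{x+y}2\Big)^r\le e^{-\lambda_n}(x^r+y^r)+B(xy)^{r/2}.\tag{8}$$

To see this, let $z=(x+y)/2$ and note that either $\max\{x,y\}\ge(1+u)z$ or $xy\ge(1-u^2)z^2$.

Consider the binary tree with root $K_{s_2}$. A node of level $s+1$ is a translate of $K_{s+1}$, its children are its two halves, and the leaves have level $s_1$. Call a node $v$ *$l$-large* if $\Delta_l(v)>3\eta$.

We define vectors $h_v\in[0,\infty)^D$ from the leaves upward. Given $h_v$, let $U_v$ be the vector $(h_v(l)^{r/2})_{l\le D}$ divided by its Euclidean norm, with $U_v=0$ if $h_v=0$. For a leaf put $h_v(l)=\mathbb I\{v\text{ is $l$-large}\}$. For a node with children $v',v''$ put

$$\kappa_v=2e^{-\lambda_n}+B\langle U_{v'},U_{v''}\rangle,\qquad h_v(l)=\mathbb I\{v\text{ is $l$-large}\}\;\kappa_v^{-1/r}\;\frac{h_{v'}(l)+h_{v''}(l)}2 .$$

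Summing (8) over $l$ shows by induction that, for every node and every outcome,

$$\sum_{l\le D}h_v(l)^r\le D.\tag{9}$$

The vector $U_v$ is finitely valued and is determined by the observations at the times in $v$. Its $l$-th coordinate vanishes unless $v$ is $l$-large. For $v$ of level $s$, the Cauchy–Schwarz inequality and (7) give

$$\|\mathsf EU_v\|^2\le\sum_l\mathsf P(v\text{ is $l$-large})\,\mathsf EU_v(l)^2\le p_s .$$

By (5), every node $v$ of level $s+1$ satisfies

$$\mathsf E\kappa_v\le2e^{-\lambda_n}+B\big(p_s+8\alpha(2^s)\big)\le\exp\{-\lambda(2^{s-j})+o(\lambda_n)\}.\tag{10}$$

*Step 3: a large deviation at the root contradicts (9).* For a leaf $w$ let $c(w)=\sum_v\kappa_v/\mathsf E\kappa_v$, where $v$ runs over the proper ancestors of $w$. Then $\mathsf Ec(w)\le s_2$. Call $w$ *good* if $c(w)\le s_2\sqrt{\lambda_n}$. By $x\le e^x$, (4), (6) and (10), a good leaf satisfies

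$$\prod_v\kappa_v\le e^{c(w)}\prod_v\mathsf E\kappa_v\le\exp\{-(1-o(1))\Lambda(n,k)\}.\tag{11}$$

Let $G$ be the event that the proportion of good leaves is at least $1-\eta$. Two applications of Markov's inequality give $\mathsf P(G)\ge1-1/(\eta\sqrt{\lambda_n})$. The event $G$ does not depend on $l$.

Let $\varphi_l(v)$ be the proportion of leaves under $v$ whose entire path to $v$ consists of $l$-large nodes. Then $\varphi_l(v)\ge\Delta_l(v)-3\eta$. This is clear if $v$ is a leaf or is not $l$-large. Otherwise $\varphi_l(v)$ is the average of $\varphi_l$ over the children, and the claim follows by induction and convexity.

Suppose that $G$ occurs and $\Delta_l(K_{s_2})\ge5\eta$ for some $l$. Then a proportion at least $\eta$ of the leaves are good and have an entirely $l$-large path to the root. By the recursion, $h_{K_{s_2}}(l)$ is the average over the leaves of $\prod_v\kappa_v^{-1/r}$ times the indicator that the path is entirely $l$-large. Hence (9) and (11) imply

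$$D\ge h_{K_{s_2}}(l)^r\ge\eta^r e^{(1-o(1))\Lambda(n,k)}=e^{(1-o(1))\Lambda(n,k)},$$

which is impossible for large $n$. As $\eta$ is arbitrary, $\mathsf E\max_l\Delta_l(K_{s_2})\to0$.

*Step 4: the full sample.* Average the empirical measures on $K_{s_2}+t$ over $t=1,\dots,n$. The result is the average over $i\in K_{s_2}$ of the empirical measures on $\{1+i,\dots,n+i\}$. It is therefore within $s_22^{s_2}/n=o(1)$ of the empirical measure on $\{1,\dots,n\}$ in total variation. Convexity and stationarity complete the proof. $\square$

The next lemma is deterministic. For $b\in\mathbb N$, take the grid of half-open cubes in $\mathbb R^m$ with side $h=b^{-1}(k/n)^{1/m}$. Keep the cubes that meet $[-b,b]^m$ and merge all others into one cell. The products of these cells with singletons of $M$ form a partition $\Gamma_{n,b}$ with at most $C_1n/k$ cells, where $C_1=C_1(b,m,M)$. For a density $f$ on $\mathbb R^m\times M$, let $H(f)$ be the conditional entropy of the second coordinate given the first.

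**Lemma 3.** *Let (3) hold. For every $\eta>0$ there is $b\in\mathbb N$ with the following property. Suppose that $n\ge b$, $f\in\mathcal K$, and the empirical measure of $n$ points $(x^i,y^i)\in\mathbb R^m\times M$ is within $1/b$ of $f$ in total variation on $\Gamma_{n,b}$. Then the estimate (2) computed from these points is within $\eta$ of $H(f)$.*

*Proof.* Let $\nu_y=n^{-1}\sum_{i:y^i=y}\delta_{x^i}$ and $\nu=\sum_y\nu_y$, so that $r_i=\nu_{y^i}(B_i)/\nu(B_i)$. For any configuration of points,

$$\frac1n|\{i:r_i\le t\}|\le C_m|M|\,t,\qquad t>0,\tag{12}$$

where $C_m$ depends only on $m$. Indeed, fix $y$ and consider the balls $B_i$ with $y^i=y$ and $r_i\le t$. Balls of radius zero may be enlarged without capturing new points. By the Besicovitch covering theorem, some subfamily of multiplicity at most $C_m$ covers all the centers. The $\nu_y$-measure of the centers is then at most $\sum\nu_y(B_i)\le t\sum\nu(B_i)\le C_mt$, with sums over the subfamily.

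Suppose the lemma fails for some $\eta$. For each $b$ choose a counterexample with $n=n_b\ge b$ and density $f_b$. Along a subsequence, $f_b\to f$ in $L^1$. The function $-\sum_yz_y\log(z_y/\sum_{y'}z_{y'})$ is continuous on $[0,\infty)^M$ and lies between $0$ and $\log|M|\sum_yz_y$. So $H(f_b)\to H(f)$ by generalized dominated convergence. It suffices to show that the estimates converge to $H(f)$ along a further subsequence.

Let $g_b(u,y)$ be $h^{-m}$ times the $\nu_y$-measure of the grid cube containing $u$. Let $f^h$ be obtained by averaging $f(\cdot,y)$ over each grid cube, and put $f(u)=\sum_yf(u,y)$. Then

$$\|g_b-f\|_1\le\frac2b+\|f_b-f\|_1+2\int_{u\notin[-b,b]^m}f(u)\,du+\|f^h-f\|_1\to0 .$$

By the Hardy–Littlewood inequality, we may assume that the maximal functions of $\sum_y|g_b(\cdot,y)-f(\cdot,y)|$ tend to zero almost everywhere.

Fix a point $u$ where they do, which is a Lebesgue point of every $f(\cdot,y)$ and has $f(u)>0$. If $x$ lies in the same cube as $u$ and $R>2\sqrt m\,h$, then

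$$\int_{B(u,R-2\sqrt m\,h)}g_b(\cdot,y)\,d\mu\le\nu_y(B(x,R))\le\int_{B(u,R+2\sqrt m\,h)}g_b(\cdot,y)\,d\mu .$$

Hence $\nu_y(B(x,R))/\mu(B(x,R))\to f(u,y)$, uniformly in such $x$, whenever $R\to0$ and $R/h\to\infty$. Take $R=c(k/n)^{1/m}$, once with a small and once with a large constant $c$. This shows that the radius of $B_i$ eventually lies between these two values for all $x^i$ in the cube of $u$. Applying the same limit to these radii gives

$$\omega_b(u):=\max_{i:\ x^i\text{ in the cube of }u}|r_i-f(y^i|u)|\to0 .$$

Here an empty maximum is zero, and $f(y|u)=f(u,y)/f(u)$. Where $f(u)=0$ we set $f(y|u)=1/|M|$.

Choose $i$ uniformly from $\{1,\dots,n\}$ and a point $U$ uniformly from the cube of $x^i$. The pair $(U,y^i)$ has density $g_b$, and

$$\mathsf E|r_i-f(y^i|U)|\le\int\omega_b(u)f(u)\,du+\|g_b-f\|_1\to0 .$$

So $r_i$ converges in distribution to $f(Y'|X')$, where $(X',Y')$ has density $f$. By (12), the variables $-\log r_i$ are uniformly integrable. Thus $-n^{-1}\sum_i\log r_i\to H(f)$. Since $k\to\infty$, the estimates converge to $H(f)$, a contradiction. $\square$

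*Proof of Theorem 1.* Take any sequence of members of $\mathcal P_{d_n}$ and any $\eta<\delta/2$. Choose $b$ by Lemma 3. For each $L\in Q_m$, pull back $\Gamma_{n,b}$ by the map $(x,y)\mapsto(x_L,y)$. This gives at most $d_n^m$ partitions, to which Lemma 2 applies. With probability tending to one, Lemma 3 then gives $|\widehat H_{n,k}(Y|X_L)-H(Y|X_L)|\le\eta$ for all $L$ at once. On this event, by (1), every relevant set has a smaller estimate than every non-relevant set. $\square$

We turn to lower bounds. They hold already for $M=\{-1,1\}$ and the logistic regression model

$$\mathsf P(Y=1|X=x)=\frac1{1+\exp\{-2\sum_{j\in S}x_j\}},\qquad S\in Q_m.\tag{13}$$

**Theorem 2.** *For each $m$ there are $\delta>0$ and a finite set $\mathcal K$ of strictly positive Lipschitz densities on $\mathbb R^m\times\{-1,1\}$ such that the following holds for every $A>0$ and every admissible $\lambda$.*

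*(i) If (3) holds and $\liminf_n\log d_n/\Lambda(n,k)>1$, then $\inf_{\mathcal P_{d_n}}\mathsf P(\widehat{\mathbb S}_{n,k}\cap\mathbb S_m\ne\varnothing)\to0$.*

*(ii) If $\liminf_n\log d_n/\Lambda(n,n)>1$, then $\inf_{\mathcal P_{d_n}}\mathsf P(\Psi_n\in\mathbb S_m)\to0$ for any $Q_m$-valued statistics $\Psi_n=\Psi_n(Z^1,\dots,Z^n)$.*

*Both infima may be restricted to sequences satisfying (13).*

For a stationary sequence $W$, let $\rho_W(q)$ be the supremum of the correlations between square integrable functions of $(W^t)_{t\le0}$ and of $(W^t)_{t\ge q}$. It dominates the strong mixing coefficient. By the Csáki–Fischer theorem [2, Theorem 5.1], the coefficient $\rho(q)$ of a vector of independent sequences is the maximum of their coefficients. We can therefore take any number of independent copies of the following sequence.

**Lemma 4.** *Let $N=N(n)\in\{1,\dots,n\}$ and fix a distribution on a Euclidean space. For all large $n$ there are a stationary sequence $W$ with this marginal distribution and an event $E$ such that*

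- *$\rho_W(q)\le Ae^{-\lambda(q)}$ for all $q\in\mathbb N$;*
- *$W^1,\dots,W^N$ and $E$ are independent, and on $E$ we have $W^t=W^{t-N}$ for $t=1,\dots,n$;*
- *$\log\mathsf P(E)\ge-\Lambda(n,n/N)-o(\lambda_n\log n)$.*

*Proof. Step 1: construction.* Define a nondecreasing function on $\mathbb R$ by $\phi(s)=\lambda(2^{s+3})+\sqrt{\lambda_n}$ if $2^{s+3}\ge N$, and $\phi(s)=0$ otherwise. Put

$$\Phi(i)=\int_{-\infty}^{\log_2i}\phi(s)\,ds,\qquad w_0=n^{-2}e^{-\lambda_n\sqrt{\log n}},\qquad w(i)=w_0e^{-\Phi(i)}\,\mathbb I\{i\le n\}.$$

Let $\Pi$ be a Poisson process on the set of finite intervals of $\mathbb Z$, in which each interval of $i$ points has intensity $w(i)-w(i+1)$. Call a time *covered* if it belongs to an interval of $\Pi$. The intervals have at most $n$ points, and a given time is covered with probability at most $\sum_iw(i)\le nw_0$.

If $t$ is covered, put $W^t=W^{t-N}$. Otherwise draw $W^t$ from the given distribution, independently of everything else. Almost surely, every residue class modulo $N$ has uncovered times arbitrarily far in the past, so this defines a stationary sequence. Given $\Pi$, the time axis splits into chains of copies, and different chains carry independent values.

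Let $E$ be the event that $\Pi$ contains the interval $\{1,\dots,n\}$. The second assertion is then clear. The third follows from $\mathsf P(E)\ge w(n)/2$ and $\Phi(n)=\Lambda(n,n/N)+o(\lambda_n\log n)$.

*Step 2: mixing of the covered set.* Let $\rho_0(q)$ be the maximal correlation coefficient of the sequence $\mathbb I\{t\text{ is covered}\}$. We use the Fock space identity [11, Theorem 1.1]. For square integrable functions $F,G$ of a Poisson process with $\sigma$-finite intensity measure $\nu$, it states that

$$\operatorname{Cov}(F,G)=\sum_{r\ge1}\frac1{r!}\langle T_rF,T_rG\rangle_{L^2(\nu^r)},\qquad T_rF(I_1,\dots,I_r)=\mathsf E\,D_{I_1}\cdots D_{I_r}F,$$

where $D_IF$ is the change in $F$ caused by adding the point $I$.

Let $\mathcal H_-\subset L^2(\nu)$ consist of the functions of $I\cap(-\infty,0]$ that vanish when this set is empty. Define $\mathcal H_+$ in the same way with $I\cap[q,\infty)$. If $F$ and $G$ are determined by the covered times in these two half-lines, then $T_rF\in\mathcal H_-^{\otimes r}$ and $T_rG\in\mathcal H_+^{\otimes r}$. Let $\beta\le1$ be the norm of the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$. Then $|\langle T_rF,T_rG\rangle|\le\beta^r\|T_rF\|\|T_rG\|$. The identity, applied also to the variances, gives $\rho_0(q)\le\beta$.

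The intervals with $I\cap(-\infty,0]=\{1-i,\dots,0\}$ have total intensity $w(i)$. Those with $I\cap[q,\infty)=\{q,\dots,q+j-1\}$ have total intensity $w(j)$. Exactly one interval has both properties, and it has $t=i+j+q-1$ points. So $\beta$ is at most the operator norm of the matrix

$$\beta_{ij}=\frac{w(t)-w(t+1)}{\sqrt{w(i)w(j)}},\qquad1\le i,j\le n.$$

Entries with $t>n$ vanish. Let $t\le n$. Since $ij\le t^2/4$, the nonnegative numbers $\log_2(t/i)$ and $\log_2(t/j)$ have sum at least 2. Moreover,

$$\Phi(t)-\Phi(i)\ge\min\{2,\log_2(t/i)\}\,\phi(\log_2t-2),$$

and likewise for $j$. Therefore $w(t)/\sqrt{w(i)w(j)}\le e^{-\phi(\log_2q-2)}$.

For $t<n$ we also have $w(t)-w(t+1)\le w(t)\,\phi(\log_2n)/(t\log2)$. By Hilbert's inequality, the matrix $1/(i+j)$ has norm at most $\pi$. The entries with $t=n$ lie on one antidiagonal. It follows that

$$\rho_0(q)\le\Big(1+\frac{\pi\,\phi(\log_2n)}{\log2}\Big)e^{-\phi(\log_2q-2)}.$$

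For $q\in\mathbb N$ put $q'=\lfloor(q+N)/2\rfloor$, so that $2q'\ge\max\{q,N\}$. Uniformly in $q$,

$$\rho_0(q')\le O(\lambda_n)\,e^{-\lambda(2q')-\sqrt{\lambda_n}}\le o(1)\,e^{-\lambda(q)}.\tag{14}$$

*Step 3: mixing of $W$.* Let $F$ and $G$ be centered functions of $(W^t)_{t\le0}$ and $(W^t)_{t\ge q}$ with unit variances. Their conditional laws given $\Pi$ depend only on the covered times in $(-\infty,0]$ and in $[q+N,\infty)$, respectively. They are conditionally independent outside the event $R$ that some chain meets both $(-\infty,0]$ and $[q,\infty)$. With $F_1=\mathsf E(F^2|\Pi)^{1/2}$ and $G_1=\mathsf E(G^2|\Pi)^{1/2}$, we obtain

$$|\operatorname{Cov}(F,G)|\le\rho_0(q+N)+\mathsf E(\mathbb I_RF_1G_1).\tag{15}$$

On $R$, every window of $N$ consecutive times in $[1,q+N-1]$ contains a covered time. We define events $R_1,R_2$ with $R\subset R_1\cup R_2$ as follows.

- If $q\le8n$, let $R_1$ and $R_2$ be the events that there is a covered time in $[1,q+N-q']$ and in $[q',q+N-1]$, respectively.
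- If $q>8n$, let $R_2=\varnothing$, and let $R_1$ be the event that each window $[2ni+1,2ni+N]$, $0\le i<\lfloor q/(4n)\rfloor$, contains a covered time. These windows lie in $[1,q/2]$. No interval of $\Pi$ meets two of them, so they are covered independently.

In both cases,

$$\mathsf P(R_i)\le(9n^2w_0)^{\max\{1,\,q/(8n)\}},\qquad i=1,2.$$

We have $\lambda(q)=O(\lambda_n)$ for $q\le n^2$, and $\lambda(q)=O(\sqrt q)=O(q/n)$ for $q>n^2$. By the choice of $w_0$, it follows that $\sqrt{\mathsf P(R_i)}\le o(1)e^{-\lambda(q)}$ uniformly in $q$.

The variable $\mathbb I_{R_1}F_1$ is determined by the covered times $\le q+N-q'$, and $G_1$ by the covered times $\ge q+N$. Hence

$$\mathsf E(\mathbb I_{R_1}F_1G_1)\le\mathsf E(\mathbb I_{R_1}F_1)\,\mathsf EG_1+\rho_0(q')\le\sqrt{\mathsf P(R_1)}+\rho_0(q').$$

The symmetric bound holds for $R_2$. Now (14) and (15) give $\rho_W(q)\le o(1)e^{-\lambda(q)}$ uniformly in $q$. $\square$

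*Proof of Theorem 2.* Let $Y^t$ be independent symmetric signs, let $\varepsilon_j^t$ be independent standard normal variables, and let $W_j$ be independent copies of a sequence from Lemma 4, with events $E_j$. These three families are independent of each other. Fix $S\in Q_m$ and put $X_j^t=Y^t+\varepsilon^t_j$ for $j\in S$. For $j\notin S$ we use two constructions.

For (i), take $N=\lceil n/(k\log n)\rceil$, let $W_j^t=(W_j^t(-1),W_j^t(1))$ be standard normal in $\mathbb R^2$, and put

$$X_j^t=\sqrt{1-\tau^2}\;W_j^t(Y^t)+\tau\varepsilon_j^t,$$

with $\tau\in(0,1)$ chosen below. For (ii), take $N=1$, let $W_j^t$ be symmetric signs, and put $X_j^t=W_j^tY^t+\varepsilon_j^t$.

In both constructions, at a fixed time, the features outside $S$ are independent of each other and of $(X_S,Y)$. Their law is $\mathcal N(0,1)$ in the first construction and $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$ in the second. Thus (13) holds and $\mathbb S_m=\{S\}$. The densities $f_{X_L,Y}$ belong to a finite set $\mathcal K$ of Gaussian mixtures that depends only on $m$. The number $I(X_L;Y)$ depends only on $|L\cap S|$, so (1) provides a gap $\delta=\delta(m)>0$. The Csáki–Fischer theorem gives $\alpha(q)\le Ae^{-\lambda(q)}$. Hence both sequences belong to $\mathcal P_{d_n}$ for large $n$.

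(i) Here $Nk=o(n)$ and $\Lambda(n,n/N)=(1+o(1))\Lambda(n,k)$. Therefore $d_n\mathsf P(E_j)\to\infty$. With probability tending to one, $E_j$ occurs for at least $m$ indices $j\notin S$. Let $L$ consist of the first $m$ of them.

Group the times $t\le n$ by the value of $(t\bmod N,\,Y^t)$. There are at most $2N$ groups. At $\tau=0$, the vector $X^t_L$ is constant on each group and almost surely differs between groups. So we can choose $\tau=\tau_n>0$ so small that, outside an event of probability $1/n$, every point in a group with more than $k$ members has $r_i=1$. At most $2Nk$ points remain, and (12) gives

$$\widehat H_{n,k}(Y|X_L)\le\int_0^\infty\min\{2Nk/n,\ 2C_me^{-x}\}\,dx\to0 .$$

Theorem 1, applied to the independent observations $(X^t_S,Y^t)$ with $d=m$, gives $\widehat H_{n,k}(Y|X_S)\to H(Y|X_S)>0$ in probability. Hence $\mathsf P(S\in\widehat{\mathbb S}_{n,k})\to0$.

(ii) Put $p=\mathsf P(W_j^1=\dots=W_j^n=1)$. Then $p\ge\mathsf P(E_j)/2$, so $d_np\to\infty$. Choose $J$ uniformly from $\{m,\dots,d_n\}$, independently of everything else, and let $S=\{1,\dots,m-1,J\}$. Let $\mathcal R$ consist of $J$ and all other $j\ge m$ with $W_j^1=\dots=W_j^n=1$.

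Given $\mathcal R$, the index $J$ is uniform on $\mathcal R$. Every feature $j\in\mathcal R$ equals $Y^t+\varepsilon_j^t$ throughout the sample. So the conditional law of the sample given $(J,\mathcal R)$ depends only on $\mathcal R$. Since $|\mathcal R|-1$ is binomial with parameters $d_n-m$ and $p$,

$$\mathsf P(\Psi_n=S)\le\mathsf E\frac1{|\mathcal R|}\le\frac1{(d_n-m+1)p}\to0 .$$

The same bound holds for at least one fixed value of $J$. $\square$

In both constructions the sample almost surely has no tied distances, and the law of one observation satisfies all the assumptions of [10, Theorem 1].

## 4. Examples

For a single distribution with fixed $d$, the densities $f_{X_L,Y}$ form a finite set, and (1) supplies the gap $\delta$. Theorem 1 therefore contains [10, Theorem 1], without its positivity, regularity and moment assumptions. We now specialize the theorems to two kinds of dependence. The positive statements hold for all $\mathcal K$ and $\delta$, and the negative ones refer to the $\mathcal K$ and $\delta$ of Theorem 2.

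**Corollary 1.** *Let the mixing condition in $\mathcal P_d$ be $\alpha(q)\le Aq^{-\theta}$ with $\theta>0$, and let $d_n=\lceil n^{c\log_2n}\rceil$ with $c>0$.*

*(a) Let $k\propto n^\gamma$, $0<\gamma<1$. Procedure (2) is uniformly consistent if $mc<\theta\gamma(1-\gamma/2)$, and it is not if $c>\theta\gamma(1-\gamma/2)$.*

*(b) With $k=\lceil n/\log n\rceil$, procedure (2) is uniformly consistent if $mc<\theta/2$. No procedure is uniformly consistent if $c>\theta/2$.*

*Proof.* Take $\lambda(q)=\theta\log2q$ and replace $A$ by $2^\theta A$. If $\log k/\log n\to\gamma\in(0,1]$, then $\Lambda(n,k)\sim\theta\gamma(1-\gamma/2)\log n\,\log_2n$. Apply Theorems 1 and 2. $\square$

**Corollary 2.** *Let the mixing condition in $\mathcal P_d$ be $\alpha(q)\le a(q)$. For every sequence $a(q)\to0$, every $k$ satisfying (3) and every $d_n=n^{O(1)}$, procedure (2) is uniformly consistent. If $\log d_n/\log n\to\infty$, then there is a sequence $a(q)\to0$ for which no procedure is uniformly consistent.*

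*Proof.* Let $q_1=1$ and $q_{i+1}>q_i^2$, and put $\lambda=i$ on $[q_i,q_{i+1})$. Then $\lambda(q^2)\le\lambda(q)+1$, so $\lambda$ is admissible.

For the first claim, choose $q_i$, $i\ge2$, so that $a(q)\le e^{-i}$ for $q\ge q_i$. Since $\alpha(q)\le1/4$ always, we have $\alpha(q)\le e^{-\lambda(q)}$ for all $q$. By (4), $\Lambda(n,k)/\log n\to\infty$, and Theorem 1 applies.

For the second claim, choose $q_i$, $i\ge2$, so that $\log d_n\ge2i\log_2n$ for $n\ge q_i$, and put $a=e^{-\lambda}$. Then $\log d_n\ge2\Lambda(n,n)$ for large $n$, and Theorem 2(ii) applies. $\square$

For $m=1$, Theorems 1 and 2 give the exact first-order threshold $\log d\sim\Lambda(n,k)$ for procedure (2), for every admissible $\lambda$ and every $k$ satisfying (3). If also $\log k/\log n\to1$, then $\Lambda(n,k)\sim\Lambda(n,n)$, so no other procedure has a larger threshold. For $m\ge2$ our two bounds on $\log d$ differ by the factor $m$, and we have not determined the exact constant.
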